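# Lower Bounds for the Augmented Conjugate Gradient Method with Inexact Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented conjugate gradient method (AugCG) of Erhel and Guyomarc'h reads a recycled Krylov basis only during its initialization and then runs a four-term recurrence. In exact arithmetic its rate is governed by the deflated condition number. We show that this guarantee is fragile. With relative errors $u$ in the two initial projections, and exact arithmetic elsewhere, the worst-case rate is governed by the largest eigenvalue of the undeflated matrix. More generally, we bound from below the worst-case error of every method built from linear combinations, $k$ matrix-vector products and $R$ inexact projections. Each projection improves the bound by a factor of only about $u^{\omega}$, where $\omega$ is the harmonic measure of the deflated part of the spectrum. When the upper part of a spectral interval is deflated and only the projections are inexact, this gives the optimal rate as $u\to0$, and a restarted AugCG attains it.

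**Key words.** conjugate gradient, Krylov subspace recycling, reorthogonalization, lower bound, harmonic measure

**AMS subject classifications.** 65F10, 65G50, 68Q17

## 1. Introduction

We consider two consecutive systems $Ay=c$ and $Ax=b$ with the same symmetric positive definite matrix. The conjugate gradient method (CG) on the first system, called the seed, produces directions $W=(w_0,\dots,w_m)$. Let $H$ be the $A$-orthogonal projection onto the $A$-orthogonal complement of $Span(W)$. We scale $A$ so that, with $1<\kappa_1<\kappa$,

$$\text{the nonzero eigenvalues of } H^*AH \text{ lie in } [1,\kappa_1],\qquad \lambda_{\max}(A)\le\kappa. \tag{1.1}$$

Erhel and Guyomarc'h [7, Corollary 4.6] proved that the errors of AugCG on the second system satisfy

$$\|e_k\|_A\le 2\rho(\kappa_1)^k\|e_0\|_A,\qquad \rho(t)=\frac{\sqrt t-1}{\sqrt t+1}. \tag{1.2}$$

Their iteration needs only $w_m$ and $Aw_m$. The rest of $W$ serves in two initial projections and can stay in secondary storage. We call a projection with the whole of $W$ a *sweep*. Whether more sweeps are needed in the presence of errors was left open in [7]. Our aim is to find how much of (1.2) survives when sweeps are inexact, and how much any other method can recover.

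### 1.1. Some examples

Two situations lead to different answers.

- An incomplete Cholesky preconditioner typically leaves a few small eigenvalues. The experiments in [7] with such preconditioners show that the short recurrence works well.
- In domain decomposition, the seed often captures the upper part of the spectrum first, so that $\kappa_1$ can be much smaller than $\kappa$. There, full orthogonalization is customary [8].

### 1.2. Previous work

AugCG descends from the modified Lanczos method analyzed by Saad [17] and is a special case of deflated CG [14, 18]. Loss of orthogonality against $W$ was observed in [18] and treated by reorthogonalization. Perturbations of deflated CG with a projection at every step are analyzed in [11, 5]. When the projection is made only initially, the return of the removed components is documented in [1, 21]. Other short recurrences for recycling are proposed in [13].

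The mechanism is familiar from the Lanczos method, where rounding errors along converged eigenvectors grow geometrically. Selective, periodic and partial reorthogonalization [15, 9, 20] give schedules that suffice to control this growth. They do not show that every method needs such a schedule. Greenbaum [10] models CG in finite precision, and [12] proves a lower bound for the associated polynomial problem. The lower bounds of [4] concern exact products without a recycled subspace. We know of no earlier lower bound on the number of projections against a recycled subspace in terms of their accuracy.

Our analytic tools are classical: harmonic measure [16], weighted polynomials [19], and their use for Krylov methods [6]. The idea of treating small eigencomponents as an external field appears in [3]. The discretization of potentials is refined in [2].

### 1.3. Contribution

Let each sweep have relative error at most $u$ in the energy norm. Unless stated otherwise, all other operations are exact. We write $e_{-1}$ for the error before any sweep.

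The gain at the lower end of the spectrum survives. With a change of initialization that has no effect when $u=0$, AugCG satisfies $\|e_k\|_A\le(2\rho(\kappa)^k+u)\|e_{-1}\|_A$, however small $\lambda_{\min}(A)$ is (Corollary 3.2).

The gain at the upper end can be lost almost entirely. For every $K$ we construct a problem satisfying (1.1), with $m=3K+15$, and admissible sweep errors for which AugCG has

$$\|e_k\|_A\ge(1+u^{-2})^{-\omega}\rho(\kappa)^{k+2}\|e_{-1}\|_A\quad(k\le K),\qquad \omega\le\frac2\pi\arcsin\frac1{\sqrt{\kappa_1}} \tag{1.3}$$

(Corollary 4.3). For $u=2^{-53}$ and $\kappa_1=10^4$, the prefactor exceeds $0.6$. Plain CG on the same problem has the upper bound $2\rho(\kappa)^k$.

Our main result, Theorem 4.2, shows that a different recurrence cannot avoid this. It covers all methods that use linear combinations, products with $A$, sweeps, and a prescribed number of precomputed vectors, for suitably large $m$. The new ingredient is an identity that ties the progress on the undeflated part of the spectrum to the sweep errors on the deflated part.

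For spectra in $[1,\kappa]$, the bound gives the optimal rate in this class as $u\to0$ (Theorem 4.5). It also shows that staying within a constant factor of the iteration count of (1.2) requires one sweep about every $\log(1/u)/\log(\kappa/\kappa_1)$ of those iterations, when $\kappa/\kappa_1$ is large (Corollary 5.1). A Chebyshev iteration with a comparable period recovers (1.2), up to a term $O(k^2u)$, even if all its steps are inexact (Theorem 5.2).

Section 2 sets up the model. Section 3 gives upper bounds and section 4 gives lower bounds. Section 5 counts sweeps, section 6 evaluates the bounds, and section 7 concludes.

### 1.4. Notation

A star denotes transposition, $(x,y)$ is the Euclidean scalar product, and $\langle x,y\rangle=(x,Ay)$ has norm $\|\cdot\|_A$. The matrix $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$. We write $\mathcal P_k$ for the real polynomials of degree at most $k$ with value $1$ at $0$. Logarithms are natural, and $0<u<1$.

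## 2. Background

Let $D=W^*AW$, which is diagonal, and put

$$C=WD^{-1}W^*,\qquad \Pi=CA=I-H,\qquad Q=I-\frac{w_m(Aw_m)^*}{(w_m,Aw_m)}.$$

The matrices $\Pi$, $H$ and $Q$ are commuting $A$-orthogonal projections.

**DEFINITION 2.1.** *A sweep on a vector $v$ returns $\mathrm{sweep}(v)=Cv+f$ with $\|f\|_A\le u\|A^{-1}v\|_A$. We call $f$ a coefficient error if, in addition, $f\in Span(W)$ and $\|f\|_A\le u\|Cv\|_A$.*

A coefficient error is a normwise relative error in the $m+1$ coefficients of $Cv$ along the normalized directions. Our lower bounds use only coefficient errors. Our upper bounds allow any $f$ of the definition.

In this notation, Algorithm 3 of [7] reads as follows.

**ALGORITHM 1. AugCG.**

> $r_{-1}=b-Ax_{-1}$; $\;x_0=x_{-1}+\mathrm{sweep}(r_{-1})$;
> $r_0=b-Ax_0$; $\;p_0=r_0-\mathrm{sweep}(Ar_0)$;
> **for** $k=0,1,\dots$ **do**
> $\quad\alpha_k=(r_k,r_k)/(p_k,Ap_k)$;
> $\quad x_{k+1}=x_k+\alpha_kp_k$; $\;r_{k+1}=r_k-\alpha_kAp_k$;
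> $\quad\beta_{k+1}=(r_{k+1},r_{k+1})/(r_k,r_k)$;
> $\quad p_{k+1}=Qr_{k+1}+\beta_{k+1}p_k$;
> **end do**

The loop deflates the single vector $w_m$. This is enough in exact arithmetic because removing $w_m$ splits the problem in two. Let $\mathcal U=Span(w_0,\dots,w_{m-1})$, $\mathcal T=Im(H)$ and $B=QAQ$.

**LEMMA 2.2.** *The matrix $B$ is self-adjoint for $\langle\cdot,\cdot\rangle$, annihilates $w_m$, and leaves $\mathcal U$ and $\mathcal T$ invariant. Its eigenvalues on $\mathcal U$ lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. Its eigenvalues on $\mathcal T$ are the nonzero eigenvalues of $H^*AH$.*

*Proof.* On $Im(Q)=\mathcal U\oplus\mathcal T$, the operator $B$ is an orthogonal compression of $A$. Since $W$ is a Krylov basis, $A\mathcal U\subset Span(W)$, so $B\mathcal U\subset\mathcal U$. Self-adjointness then gives $B\mathcal T\subset\mathcal T$, and hence $B=HAH$ on $\mathcal T$. Finally, $HAH$ and $AH=H^*AH$ have the same nonzero eigenvalues. ∎

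We also need some potential theory [16, Chapter 4]. Let $I_1,I_2\subset(0,\infty)$ be nondegenerate compact intervals with at most one common point, and let $E=I_1\cup I_2$. Let $g_E$ be the Green function of the complement of $E$ with pole at infinity. Let $\omega_E$ be the harmonic measure of this complement at $0$. It is a probability measure with support $E$ and no atoms. We write

$$g=g_E(0),\qquad \omega=\omega_E(I_2),\qquad \omega_E=(1-\omega)\,\omega_1+\omega\,\omega_2,$$

where $\omega_i$ is a probability measure on $I_i$. For $P\in\mathcal P_k$, the function $\log|P|-(\deg P)g_E$ is subharmonic off $E$, including at infinity. Therefore

$$\int\log|P|\,d\omega_E\ge-kg\qquad(P\in\mathcal P_k). \tag{2.1}$$

If $I_1=[1,\kappa_1]$ and $I_2=[\kappa_1,\kappa]$, the map $\lambda\mapsto1/\lambda$ carries $\omega_E$ to the arcsine measure of $[1/\kappa,1]$. In this case

$$e^{-g}=\rho(\kappa),\qquad \omega=\frac2\pi\arcsin\sqrt{\frac{1/\kappa_1-1/\kappa}{1-1/\kappa}}\le\frac2\pi\arcsin\frac1{\sqrt{\kappa_1}}. \tag{2.2}$$

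## 3. AugCG with one sweep

For the upper bounds we change the initialization so that it agrees with the loop.

**ALGORITHM 2. AugCG1.**

> $x'=x_{-1}+\mathrm{sweep}(r_{-1})$;
> $x_0=x'+\dfrac{(w_m,b)-(Aw_m,x')}{(w_m,Aw_m)}\,w_m$;
> $r_0=b-Ax_0$; $\;p_0=Qr_0$;
> run the loop of Algorithm 1.

If $f$ is the sweep error, then $e_0=x-x_0=He_{-1}-Qf$. When $f=0$, Lemma 2.2 gives $p_0=Be_0=Hr_0$, so the two algorithms coincide.

**THEOREM 3.1.** *The errors of AugCG1 satisfy $\|e_k\|_A=\min_{P\in\mathcal P_k}\|P(B)e_0\|_A$. Let $\Sigma$ be the spectrum of $B$ on $Im(Q)$. Under (1.1), for all $P\in\mathcal P_k$,*

$$\|e_k\|_A\le\Big(\max_{[1,\kappa_1]}|P|+u\max_{\Sigma}|P|\Big)\|e_{-1}\|_A. \tag{3.1}$$

*Proof.* All $e_k$ and $p_k$ lie in $Im(Q)$, so $Qr_k=Be_k$. On $Im(Q)$ define $[v,v']=\langle v,B^{-1}v'\rangle$. Then

$$(r_k,r_k)=\langle e_k,Be_k\rangle=[Be_k,Be_k],\qquad (p_k,Ap_k)=[p_k,Bp_k].$$

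Since $p_0=Be_0$, the loop is ordinary CG for $B$ in the scalar product $[\cdot,\cdot]$. The associated energy norm is $\|\cdot\|_A$, which proves the minimum property. To obtain (3.1), apply $P(B)$ to $e_0=He_{-1}-Qf$ and use $\|f\|_A\le u\|e_{-1}\|_A$. ∎

**COROLLARY 3.2.** *Under (1.1), AugCG1 satisfies*

$$\|e_k\|_A\le(2\rho(\kappa)^k+u)\|e_{-1}\|_A,\qquad \|e_{k+m}\|_A\le(2\rho(\kappa_1)^k+u)\|e_{-1}\|_A.$$

*Proof.* For the first bound, take the Chebyshev polynomial of $[1,\kappa]$ normalized at $0$. Its modulus is at most $1$ on $[0,\kappa]$. For the second, take that of $[1,\kappa_1]$ and multiply it by $1-\lambda/\lambda'$ for each $\lambda'\in\Sigma$ above $\kappa_1$. By Lemma 2.2 there are at most $m$ such factors, and each lies in $[0,1]$ on $[0,\kappa_1]$. ∎

## 4. Lower bounds

### 4.1. A bound for all methods

**DEFINITION 4.1.** *A method starts with $b$ and with $q$ resident vectors, which may depend on $A$ and $W$ but not on $b$. It may form linear combinations of available vectors, multiply an available vector by $A$, or perform a sweep on up to $\nu$ available vectors at once. It returns an available vector $\tilde x$.*

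The coefficients of the linear combinations are unrestricted and may even depend on the solution. Storage is unlimited. The class thus includes long recurrences, restarts, iterative refinement, and full orthogonalization of the new vectors against each other. The initial guess is $0$; another fixed guess can be taken as a resident vector.

**THEOREM 4.2.** *Let $I_1,I_2,g,\omega$ be as in section 2. Let $K,R,q\ge0$ and $\nu\ge1$ be integers, and put*

$$n=K+R+2,\qquad n'=1+\nu R+q(2n-1),\qquad \Lambda=\tfrac12\log(1+\nu u^{-2}).$$

*There are a matrix $A$ with simple eigenvalues in $I_1\cup I_2$ and a seed with $m+1=nn'$ directions such that the nonzero eigenvalues of $H^*AH$ lie in $I_1$ and the following holds. For any $q$ resident vectors, there are a right-hand side $b$ and a rule for choosing coefficient errors such that every method with $k\le K$ products and at most $R$ sweeps has*

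$$\|x-\tilde x\|_A\ge\exp\big(-(k+1)g-\omega R\Lambda\big)\,\|x\|_A. \tag{4.1}$$

*Proof. Step 1: the matrix and the seed.* For $i=1,2$, take the Jacobi matrix of order $n$ of the measure $\lambda^{-2R}d\omega_i$. Its eigenvalues are the Gauss nodes, which are interior to $I_i$. Add a small number $\delta$ to its last diagonal entry. This leaves the $(1,1)$ entries of its powers of degree at most $2n-2$ unchanged. We thus get a positive $n$-point quadrature rule, exact to degree $2n-2$, with nodes interior to $I_i$.

Different values of $\delta$ give disjoint sets of nodes, since consecutive orthogonal polynomials have no common zero. Take $n'$ such values and multiply the weights by $\lambda^{2R}$. We obtain $n'$ positive rules that integrate $\lambda^j$ exactly against $\omega_i$ for $-2R\le j\le2K+2$.

Let $A$ be the diagonal matrix of all $2nn'$ nodes. Let $\zeta_{i,l}$ be supported on the nodes of the $l$th rule for $\omega_i$, with entries $(\text{weight}/\text{node})^{1/2}$. Let $\mathcal L$ be the span of the powers $\lambda^j$ with $-R\le j\le K+1$. For $\varphi,\varphi'\in\mathcal L$,

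$$\langle\varphi(A)\zeta_{i,l},\varphi'(A)\zeta_{i',l'}\rangle=\delta_{ii'}\delta_{ll'}\int\varphi\varphi'\,d\omega_i. \tag{4.2}$$

Take $\sum_l\zeta_{2,l}$ as the initial residual of the seed. Its $nn'$ directions span the invariant subspace belonging to $I_2$. Hence $\Pi$ commutes with $A$, we have $C=A^{-1}\Pi$, and the nonzero eigenvalues of $H^*AH$ lie in $I_1$.

*Step 2: the right-hand side.* On a vector $\xi$ impose the $q(2n-1)$ linear conditions

$$\langle A^jz,\xi\rangle=0\qquad(z\text{ resident},\ -2R\le j\le2K+2).$$

By the choice of $n'$, they are satisfied by an $A$-unit vector $\zeta$ in the span of the $\zeta_{1,l}$, and by $A$-orthonormal vectors $\xi_0,\dots,\xi_{\nu R}$ in the span of the $\zeta_{2,l}$. By bilinearity, these vectors again satisfy the relations (4.2). Set

$$x=\sqrt{1-\omega}\,\zeta+\sqrt\omega\,\xi_0,\qquad b=Ax,$$

so that $\|x\|_A=1$. Each sweep error will be a multiple of a vector $\xi_i$, $i\ge1$, that has not been used before.

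By induction, after $j$ products and $r$ sweeps every available vector has the form

$$v=\sqrt{1-\omega}\,a(A)\zeta+\sqrt\omega\sum_i\varphi_i(A)\xi_i+z'. \tag{4.3}$$

Here $a$ is a polynomial of degree at most $j+1$ with $a(0)=0$. Each $\varphi_i$ has exponents between $-r$ and $j+1$, and it vanishes if $\xi_i$ has not yet been used. The vector $z'$ is a combination of the $A^h\Pi z$ and $A^hHz$, with $z$ resident and $-r\le h\le j$. All terms of (4.3) are mutually $A$-orthogonal. Writing $|\varphi|^2=\sum_i\varphi_i^2$, we get

$$\|v\|_A^2\ge(1-\omega)\int a^2\,d\omega_1+\omega\int|\varphi|^2\,d\omega_2. \tag{4.4}$$

*Step 3: an invariant.* We construct Laurent polynomials $\psi_i$, one for each $\xi_i$ in use, such that $x$ and all available vectors satisfy

$$a=\sum_i\psi_i\varphi_i. \tag{4.5}$$

Initially take $\psi_0=1$. Then (4.5) holds for $x$, where $a=\varphi_0=1$. It also holds for $b$ and for the resident vectors. Linear combinations and products with $A$ preserve it.

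Now let $v$ be an input of a sweep. The vector $Cv$ has $a=0$ and coefficients $\chi_i=\varphi_i/\lambda$. Put $\eta^2=\int|\chi|^2d\omega_2$, take an unused index $h$, and choose the error

$$f=u\sqrt\omega\,\eta\,\xi_h.$$

By (4.4), $\|f\|_A\le u\|Cv\|_A$, so $f$ is a coefficient error. Define

$$\psi_h=-\frac1{u\eta}\sum_i\psi_i\chi_i.$$

If $\eta=0$, then $\chi=0$ and we take $\psi_h=0$. The output $Cv+f$ satisfies (4.5). All other vectors still satisfy it, since their coefficient $\varphi_h$ is zero.

By the Cauchy–Schwarz inequality, one sweep multiplies $|\psi|^2=\sum_i\psi_i^2$ pointwise by at most

$$1+u^{-2}\sum|\chi|^2/\eta^2,$$

where the sum runs over the inputs with $\eta\ne0$. The integral of this factor against $\omega_2$ is at most $1+\nu u^{-2}$. By Jensen's inequality, the integral of its logarithm is at most $2\Lambda$. At the end of the run, therefore,

$$\int\log|\psi|^2\,d\omega_2\le2R\Lambda. \tag{4.6}$$

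*Step 4: the error.* The vector $x-\tilde x$ has the form (4.3) with $a=P\in\mathcal P_{k+1}$, and it satisfies (4.4) and (4.5). Let $S_1=\int P^2d\omega_1$ and $S_2=\int|\varphi|^2d\omega_2$. Since $P^2\le|\psi|^2|\varphi|^2$, Jensen's inequality and (4.6) give

$$\log S_1\ge\int\log P^2\,d\omega_1,\qquad \log S_2\ge\int\log P^2\,d\omega_2-2R\Lambda.$$

By (4.4), the concavity of the logarithm, and (2.1),

$$\log\|x-\tilde x\|_A^2\ge(1-\omega)\log S_1+\omega\log S_2\ge-2(k+1)g-2\omega R\Lambda.\qquad∎$$

The number $\omega$ separates the two situations of section 1.1. If small eigenvalues are deflated, say $I_2=[\delta,1]$ and $I_1=[1,\kappa]$, a rescaling of (2.2) gives $\omega\ge1-\sqrt\delta$. The bound then allows a sweep to gain almost a factor $u$. If large eigenvalues are deflated, (2.2) gives $\omega\le\kappa_1^{-1/2}$, and a sweep can gain only that fraction of its correct digits.

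### 4.2. Application to AugCG

For AugCG itself, a smaller example suffices. Its recycled subspace is not invariant.

**COROLLARY 4.3.** *Let $1<\kappa_1<\kappa$ and $K\ge1$. There are a matrix $A$ with spectrum in $[1,\kappa]$, a seed with $m=3K+15$ satisfying (1.1), a right-hand side, and coefficient errors in the two sweeps such that Algorithm 1 with $x_{-1}=0$ satisfies (1.3). This remains true for any choice of the scalars $\alpha_k$ and $\beta_k$.*

*Proof.* Apply Theorem 4.2 with $I_1=[1,\kappa_1]$, $I_2=[\kappa_1,\kappa]$, $q=0$, $\nu=1$, $R=2$, and $K+1$ in place of $K$. It gives a matrix $A'$ with $m=3(K+5)$ simple eigenvalues interior to each interval. Let $J_i$ be an unreduced symmetric tridiagonal matrix whose eigenvalues are those of $A'$ in $I_i$.

Let $A$ be the tridiagonal matrix with diagonal blocks $J_2$, $(\kappa_1)$, $J_1$, joined by nonzero off-diagonal entries. Take these entries small enough for the spectrum to stay in $[1,\kappa]$. Let the initial seed residual be the first column of $A^{-1/2}$. The seed directions are then multiples of the successive columns of $A^{-1/2}$.

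These columns form an $A$-orthonormal basis. In it, $B$ acts as $J_2$ on $\mathcal U$ and as $J_1$ on $\mathcal T$. Thus (1.1) holds. Moreover, an isometry of the energy scalar products identifies $A'$ with $B$ on $Im(Q)$, and the recycled subspace of $A'$ with $\mathcal U$.

Use this isometry to transfer the solution and the error rule of Theorem 4.2. The errors $f_1,f_2$ lie in $\mathcal U$, and Algorithm 1 becomes

$$x_0=\Pi x+f_1,\qquad p_0=Be_0-(\Pi Be_0+f_2),$$

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=Be_{k+1}+\beta_{k+1}p_k.$$

They are coefficient errors for $A$ as well, because $\Pi x=Cb$ and $\|\Pi Be_0\|_A\le\|\Pi Ae_0\|_A=\|CAr_0\|_A$.

These relations describe a method for the operator $B$ and the right-hand side $Bx$. It reaches $x_k$ with two sweeps and $k+1$ products, namely $Bx_0$, $B(Be_0)$ and $Bp_0,\dots,Bp_{k-2}$. Now (4.1) and (2.2) give (1.3). ∎

For AugCG1, $m=K+1$ is enough. Use a single Gauss rule with $K+1$ nodes on each interval, and let $f=-uCb$. Then $e_0=Hx+u\Pi x$. For $k\le K$ there is $P\in\mathcal P_k$ with

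$$\|e_k\|_A^2=(1-\omega)\int P^2d\omega_1+\omega u^2\int P^2d\omega_2\ge u^{2\omega}\rho(\kappa)^{2k},$$

where the inequality follows as in Step 4.

### 4.3. The optimal rate

When many sweeps are allowed, a better bound comes from leaving a gap between $I_1$ and $I_2$. For $\kappa_1\le\theta\le\kappa$, define

$$h_\theta(\lambda)=\left|\frac{\lambda-\theta}{(\lambda-1)(\lambda-\kappa_1)(\lambda-\kappa)}\right|^{1/2},\qquad F(\theta)=\int_0^1h_\theta\,d\lambda,\qquad G(\theta)=\int_{\kappa_1}^{\theta}h_\theta\,d\lambda.$$

Both $F$ and $G$ are continuous and increasing, with

$$e^{-F(\kappa_1)}=\rho(\kappa),\quad e^{-F(\kappa)}=\rho(\kappa_1),\quad G(\kappa_1)=0,\quad G(\kappa)=\operatorname{arccosh}\frac{2\kappa-\kappa_1-1}{\kappa_1-1}.$$

**LEMMA 4.4.** *Let $\kappa_1<\theta<\kappa$, $I_1=[1,\kappa_1]$ and $I_2=[\theta,\kappa]$.*

(i) *We have $F(\theta)=g+\omega G(\theta)$.*

(ii) *There is a constant $M=M(\kappa_1,\theta,\kappa)$ such that, for each $\ell\ge1$, some $P\in\mathcal P_\ell$ satisfies*

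$$\max_{[1,\kappa_1]}|P|\le M\ell^2e^{-\ell F(\theta)},\qquad \max_{[1,\kappa]}|P|\le M\ell^2e^{\ell(G(\theta)-F(\theta))}.$$

*Proof.* Let $\Phi(z)$ be the square root of $(z-\theta)/((z-1)(z-\kappa_1)(z-\kappa))$ that is analytic off $E$ and behaves like $1/z$ at infinity. Its boundary values from above are $-ih_\theta$ on $E$, $h_\theta$ on $(\kappa_1,\theta)$, and $-h_\theta$ to the left of $1$. By Cauchy's formula,

$$\Phi(z)=\int\frac{d\sigma(y)}{z-y},\qquad d\sigma=\pi^{-1}h_\theta\,dy\ \text{ on }E.$$

The behavior at infinity shows that $\sigma$ has mass $1$.

The function $V(z)=\int\log(|z-y|/|1-y|)\,d\sigma(y)$ is continuous, and its derivative along the real axis is $\operatorname{Re}\Phi$. Hence $V=0$ on $I_1$, $V$ increases across the gap, $V=G(\theta)$ on $I_2$, and $V(0)=F(\theta)$. The function $V-g_E$ is bounded and harmonic off $E$, with boundary values $0$ on $I_1$ and $G(\theta)$ on $I_2$. Its value at $0$ is therefore $\omega G(\theta)$. This proves (i).

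For (ii), choose $1=y_0<\dots<y_\ell=\kappa$ so that each cell $Y_i=[y_{i-1},y_i]$ has $\sigma$-mass $1/\ell$. Let

$$P(\lambda)=\prod_{i=1}^{\ell-1}(1-\lambda/y_i).$$

Fix $\lambda\in Y_j$. We have $|\lambda-y_i|\le|\lambda-y|$ for $y\in Y_i$ when $i<j$, and for $y\in Y_{i+1}$ when $i\ge j$. Also $\sum_{i=1}^{\ell-1}\log y_i\ge\ell\int\log y\,d\sigma-\log\kappa$. Consequently

$$\log|P(\lambda)|\le\ell\big(V(\lambda)-V(0)\big)+\ell\int_{Y_j}\log\frac{\kappa}{|\lambda-y|}\,d\sigma(y).$$

The density of $\sigma$ has at worst inverse square root singularities. So there is $M_1\ge1$, independent of $\lambda$, such that $\sigma\{y:|\lambda-y|<\kappa e^{-t}\}\le M_1e^{-t/2}$ for $t\ge0$. The last term above is then at most

$$\int_0^\infty\min(1,M_1\ell e^{-t/2})\,dt=2\log(M_1\ell)+2.$$

Since $V=0$ on $[1,\kappa_1]$ and $V\le G(\theta)$ on $[1,\kappa]$, (ii) follows. ∎

Part (i) turns (4.1) into the following statement. For every real $y\ge k+1$, on the problem of Theorem 4.2,

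$$R\Lambda\le y\,G(\theta)\quad\Longrightarrow\quad\|x-\tilde x\|_A\ge e^{-yF(\theta)}\|x\|_A. \tag{4.7}$$

Let $\mathcal E(k,R,u)$ be the infimum, over all methods with $k$ products and $R$ sweeps, of the worst relative error $\|x-\tilde x\|_A/\|x\|_A$. The worst case is over all matrices with spectrum in $[1,\kappa]$, all seeds and all $m$ satisfying (1.1), all $b$, and all admissible sweep errors.

**THEOREM 4.5.** *Fix $1<\kappa_1<\theta<\kappa$, $q\ge2$ and $\nu\ge1$. Let $\ell=\lfloor\log(1/u)/G(\theta)\rfloor$ and $k=R(\ell+1)$. Then, uniformly in $R\ge1$,*

$$\lim_{u\to0}\mathcal E(k,R,u)^{1/k}=e^{-F(\theta)}.$$

*This rate is attained by AugCG1 restarted every $\ell$ iterations.*

*Proof.* We have $\Lambda\le\log(1/u)+\frac12\log(1+\nu)$. Hence $y=\max(k+1,R\Lambda/G(\theta))$ equals $k(1+O(1/\ell))$, uniformly in $R$. The lower bound follows from (4.7).

For the upper bound, keep $w_m$ and $Aw_m$ resident. One cycle of AugCG1 uses one sweep and $\ell+1$ products. Since $ue^{\ell G(\theta)}\le1$, (3.1) and Lemma 4.4(ii) show that a cycle multiplies the error norm by at most $2M\ell^2e^{-\ell F(\theta)}$. Run $R$ cycles and take the $k$th root. ∎

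Thus, in this limit, the rate depends only on the product of the sweep frequency and $\log(1/u)$. As this product grows from $0$ to $G(\kappa)$, the optimal factor per step decreases from $\rho(\kappa)$ to $\rho(\kappa_1)$.

## 5. Practical considerations

### 5.1. The number of sweeps that is necessary

For a tolerance $0<\varepsilon<1$, let $k_0=\log(1/\varepsilon)/\log(1/\rho(\kappa_1))$. Apart from the prefactor $2$, this is the iteration count promised by (1.2). The next bound needs no limit in $u$.

**COROLLARY 5.1.** *Let $1<t<\sqrt{\kappa/\kappa_1}$. Suppose that a method with at most $tk_0-1$ products and $R$ sweeps has relative error at most $\varepsilon$ on all the problems in the definition of $\mathcal E$. Then, whatever $q$ is,*

$$R>\frac{k_0}{\Lambda}\left(\log\frac{\kappa}{t^2\kappa_1}-1\right).$$

*Proof.* Take $\theta=\kappa/t^2$. On $(0,1)$ we have $(\theta-\lambda)/(\kappa-\lambda)<t^{-2}$, so $F(\theta)<F(\kappa)/t$. On $(\kappa_1,\theta)$,

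$$h_\theta(\lambda)\ge\frac{\sqrt{\theta-\lambda}}{\lambda\sqrt\kappa}\ge\frac{1-\lambda/\theta}{t\lambda},$$

so $G(\theta)\ge(\log(\theta/\kappa_1)-1)/t$. If the claimed inequality failed, (4.7) with $y=tk_0$ would give a relative error larger than $e^{-k_0F(\kappa)}=\varepsilon$. ∎

For fixed $t$ and $\nu$ and large $\kappa/\kappa_1$, a method with a bounded number of sweeps therefore needs them correct to $\Omega(k_0\log(\kappa/\kappa_1))$ digits.

### 5.2. The number of sweeps that is sufficient

A comparable schedule suffices even when every step is perturbed. The idea is that of periodic reorthogonalization [9]. We use the Chebyshev iteration because its coefficients do not depend on the perturbations.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Put $\tau=(\kappa_1+1)/(\kappa_1-1)$ and $t_j=T_j(\tau)$.

**ALGORITHM 3. Chebyshev iteration with periodic sweeps.**

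> $x_0=x_{-1}+\mathrm{sweep}(b-Ax_{-1})$;
> **for** $j=0,\dots,k-1$ **do**
> $\quad x'=x_j+\frac{2}{\kappa_1+1}QQ^*(b-Ax_j)$;
> $\quad x_{j+1}=x'$ if $j=0$, and $x_{j+1}=(2\tau t_jx'-t_{j-1}x_{j-1})/t_{j+1}$ otherwise;
> $\quad$**if** $\ell$ divides $j+1$ or $j+1=k$ **then** $x_i\leftarrow x_i+\mathrm{sweep}(b-Ax_i)$ for $i=j,j+1$;
> **end do**

It performs $1+\lceil k/\ell\rceil$ sweeps, with $\nu=2$.

**THEOREM 5.2.** *Assume (1.1). Suppose that each step and each sweep correction of Algorithm 3 is perturbed by a vector of $A$-norm at most $u$ times the largest error norm met before it, including $\|e_{-1}\|_A$. If*

$$u\big(8k^2+4(\ell+2)^2e^{\ell G(\kappa)}\big)\le1, \tag{5.1}$$

*then the final error satisfies $\|e_k\|_A\le(2\rho(\kappa_1)^k+10k^2u)\|e_{-1}\|_A$.*

*Proof.* Normalize $\|e_{-1}\|_A=1$ and let $X=\tau I-2B/(\kappa_1-1)$. Since $QQ^*A=B$, the unperturbed steps satisfy

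$$t_1e_1=Xe_0,\qquad t_{j+1}e_{j+1}=2Xt_je_j-t_{j-1}e_{j-1}.$$

By Lemma 2.2, the components in $\mathcal T$ and in $Span(W)$ evolve separately. An exact sweep correction keeps the first and deletes the second.

A perturbation of $e_j$ reaches $e_{j+i}$ multiplied by $(t_j/t_{j+i})U_i(X)$ if $j\ge1$, and by $T_i(X)/t_i$ if $j=0$. A perturbation of $e_{j-1}$ made in the sweep at index $j$ is multiplied by $-(t_{j-1}/t_{j+i})U_{i-1}(X)$.

On $\mathcal T$ the spectrum of $X$ lies in $[-1,1]$, so these factors have norm at most $k$. There are at most $4k$ perturbations in all.

On $Span(W)$ the spectrum of $X$ lies in $[-\cosh G(\kappa),\tau]$. We have $|U_i(\pm\cosh y)|\le(i+1)e^{iy}$ for $y\ge0$, and $t_j/t_{j+i}\le2\rho(\kappa_1)^i$. Also $\tau=\cosh\log\rho(\kappa_1)$. For $i\le\ell$, the factors therefore have norm at most $2(\ell+1)e^{\ell G(\kappa)}$. Only the perturbations made in or after the last sweep contribute, and there are at most $\ell+2$ of them.

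Suppose that all earlier errors have norm at most $2$. Each perturbation then has norm at most $2u$, and the next error has norm at most

$$1+8k^2u+4(\ell+2)^2e^{\ell G(\kappa)}u\le2.$$

By induction, this bound holds throughout. After the final sweep, the component in $\mathcal T$ has norm at most $1/t_k+8k^2u$, and the component in $Span(W)$ has norm at most $2u$. Since $1/t_k\le2\rho(\kappa_1)^k$, the result follows. ∎

Since $G(\kappa)\le\log(4\kappa/(\kappa_1-1))$, condition (5.1) allows a period close to $\log(1/u)/\log(\kappa/\kappa_1)$ when this quotient, $\kappa/\kappa_1$ and $\kappa_1$ are large and $k^2u$ is small. This is the period required by Corollary 5.1.

### 5.3. Scope of the model

The lower bounds are worst-case statements. They use admissible errors with chosen directions, and do not predict the rounding errors of a particular machine. They also need $m$ to grow with the number of iterations. Some growth is unavoidable: by Corollary 3.2, the bound (1.2) holds for AugCG1 after a delay of $m$ iterations, up to the term $u$.

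Theorems 3.1 and 4.5 assume an exact CG loop, so they are not floating-point guarantees. All results assume an exact basis $W$. With a symmetric positive definite preconditioner, they apply to the symmetrically preconditioned matrix.

## 6. Numerical values

The table evaluates the bounds for $u=2^{-53}$, $\varepsilon=10^{-8}$ and spectra in $[1,\kappa]$. Its entries come from the formulas and are not experiments.

| $\kappa_1$ | $\kappa$ | Exact AugCG, iterations at most | Plain CG, iterations at most | Inexact AugCG, worst case more than | Sweeps necessary | Sweeps sufficient |
|---|---|---|---|---|---|---|
| $10^2$ | $10^4$ | 96 | 956 | 680 | 6 | 21 |
| $10^2$ | $10^8$ | 96 | 95,570 | 68,000 | 29 | 49 |
| $10^4$ | $10^8$ | 956 | 95,570 | 89,000 | 170 | 322 |

The fifth column is the iteration count given by Corollary 4.3. The sixth comes from Corollary 5.1 with $t=2$ and $\nu=2$. The seventh comes from Theorem 5.2 with $(k,\ell)=(96,5)$, $(96,2)$ and $(962,3)$.

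In the last row, (1.2) promises a hundredfold reduction of the CG iteration bound. Two errors of relative size $2^{-53}$ can cut the reduction to less than seven percent.

## 7. Conclusion

When its projections are inexact, the four-term recurrence treats the two ends of the spectrum differently. In the form AugCG1, it keeps the benefit of deflating small eigenvalues, down to accuracy $u$. In the worst case it keeps only a factor of about $u^{\omega}$ per sweep from deflating large ones, with $\omega\le\kappa_1^{-1/2}$. The same limit applies to every method of Definition 4.1.

In this model, the question raised in [7] has the following answer. When $\kappa/\kappa_1$ is large, keeping the rate (1.2) requires sweeps at a positive frequency, of order $\log(\kappa/\kappa_1)/\log(1/u)$. Under (5.1), that frequency suffices for a Chebyshev iteration. We have not proved that it suffices for the CG recurrence when every operation is rounded.
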